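# Irrelevant Predictors Can Help: The Detection Boundary of the One-Shot Conditional Randomization Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-shot conditional randomization test (CRT) of Li and Candès places a variable and $B$ resampled copies of it in a single lasso regression. It was introduced to save computation, with the advice that $B$ be kept small. We ask what the copies do to power. In a Gaussian linear model with an arbitrarily correlated nuisance design, we find the worst-case detection boundary, with its exact constant, for every $B$ that diverges at most polynomially in the sample size. The boundary falls as copies are added, because the copies absorb the bias of the lasso, and it rises again only when they saturate the fit. With enough copies and a natural rule for ties, the test is asymptotically the distilled CRT. We also give a selection problem in which the original lasso CRT assigns the $p$-value 1 to every nonnull, while the one-shot CRT finds nearly all of them.

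## 1 Introduction

William of Ockham (*Summa Logicae*, I.12) held that

> It is futile to do with more things what can be done with fewer.

In regression, this usually means that predictors known to be irrelevant should be left out. This paper studies a test that improves when they are put in.

We observe $n$ samples of a response $Y$ and covariates $X_1,\dots,X_p$, and wish to test whether $X_j$ is independent of $Y$ given $X_{-j}$. We work in the model-X framework [2], where the law of $X_j$ given $X_{-j}$ is known. Write $y$ for the response vector, $x_0$ for the tested column, and $Z$ for the matrix of the remaining columns.

### 1.1 The one-shot CRT

Draw copies $x_1,\dots,x_B$ independently from the law of $x_0$ given $Z$. The original lasso CRT [2] regresses $y$ on $(x_b,Z)$ separately for each $b$ and ranks the absolute coefficient of $x_0$ among the $B+1$ results. Li and Candès [1] replace these regressions with one:

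$$
(\hat\theta,\hat\gamma)\in\arg\min_{\theta,g}\ \frac12\Big\|y-Zg-\sum_{b=0}^B\theta_bx_b\Big\|^2+\lambda\|\theta\|_1+\lambda\|g\|_1 . \tag{1}
$$

If there are several minimizers, we take the one of least Euclidean norm. The one-shot $p$-value $p_j$ is the rank of $|\hat\theta_0|$ among $|\hat\theta_0|,\dots,|\hat\theta_B|$, counted from the top and divided by $B+1$. Ties are broken at random. By symmetry, $p_j$ is valid in finite samples for every $B$ [1]. The same construction appears in [3].

Li and Candès treat the copies as a statistical cost. They use $B=9$, and they advise against combining the one-shot CRT with the Benjamini–Hochberg procedure (BHq), which would call for about $p/q$ copies at level $q$. This suggests a question that does not seem to have been studied: *how does the power of the one-shot test depend on the number of copies, and which number is best?*

### 1.2 The model

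We condition on $Z$ and divide all columns by $\sqrt n$. Suppose that

$$
x_b=\mu+\xi_b\quad(0\le b\le B),\qquad y=Z\gamma+\beta x_0+\varepsilon, \tag{2}
$$

where $\xi_b\sim N(0,I_n/n)$ and $\varepsilon\sim N(0,I_n)$ are all independent. The conditional mean $\mu$ may be any function of $Z$. Setting both variances to one is a choice of units, under which $\beta$ is measured in standard errors.

**Assumption 1.** There are constants $A,L\ge1$ such that, as $n\to\infty$:

1. $\mu$ and the columns of $Z$ have norm at most $L$.
2. $\lambda\ge L\sqrt{2\log p}$ and $A^{-1}\log n\le\lambda^2\le A\log n$.
3. $\|\gamma\|_1+|\beta|\le s\lambda$, where $s\to\infty$ and $s\le n^{1-1/A}$.
4. $B\to\infty$ and $B\le n^A$.

The parameter $s$ is an effective sparsity: the model may contain $s$ signals of size $\lambda$. We impose no eigenvalue or incoherence condition on $Z$.

### 1.3 Challenges and our contribution

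The first challenge is that the copies share the component $\mu$, so they are correlated with one another and with $Z$. In Section 2.1 we show that this dependence acts through a single number, an offset common to all $B+1$ coefficients.

The second challenge is the range of $B$. It may be far smaller than $n$, or so large that the copies fill the active set. Section 2.2 gives one formula for the detection boundary over the whole range, with matching upper and lower bounds. At a fixed level, the boundary is smallest when

$$
s\ \le\ Be^{-\lambda^2/2}\ \le\ n .
$$

In words, the number of copies that enter the lasso by chance should lie between the sparsity and the sample size. Section 3 shows that the loss beyond this window comes from ties and can be removed.

The third challenge is multiplicity, since a bad case for one variable need not affect most of the signals. Section 4 gives a problem where it affects all of them.

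Existing power analyses of the CRT treat statistics that see one copy at a time. Wang and Janson [5] study marginal, least squares and distilled lasso statistics, Katsevich and Ramdas [6] study residual products, and Celentano, Montanari and Wei [7] study a leave-one-out lasso test. We know of no corresponding analysis of (1). Artificial predictors have long been used to calibrate selection [13, 14], but our effect needs a shared conditional mean, which independent dummies lack.

## 2 The one-shot lasso with many copies

### 2.1 A common offset

Let $\operatorname{soft}(u,\lambda)=\operatorname{sign}(u)(|u|-\lambda)_+$ and $\log_+=\max(\log,0)$. Define

$$
\lambda_B=\lambda\vee\sqrt{2\log_+(B/n)},\qquad m_B=\bar m-\zeta,
$$

where

$$
\bar m=\frac\lambda2\Big(1+\sqrt{1+4s/B}\Big),\qquad \zeta=\lambda\wedge\sqrt{2\log_+(B/s)} .
$$

Let $r$ be the residual of (1), put $\tau=\lambda/\lambda_B$, and set

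$$
U_b=\hat\theta_b+\frac{x_b^\top r}{\tau},\qquad M=\frac{\mu^\top r}{\tau},\qquad D_b=\xi_b^\top\varepsilon+\beta\,\mathbf 1\{b=0\}.
$$

The KKT conditions say exactly that $\hat\theta_b=\operatorname{soft}(U_b,\lambda_B)$. The $D_b$ are ideal $z$-scores, approximately $N(\beta,1)$ for the real column and $N(0,1)$ for the copies.

**Theorem 1 (Common offset).** *Under Assumption 1,*

$$
\max_{0\le b\le B}|U_b-M-D_b|=o_P(\lambda+|M|),\qquad |M|\le m_B+o_P(\lambda+m_B).
$$

*If $B\ge se^{\lambda^2/2}$, then $M=o_P(1)$.*

Here is the intuition for $m_B$. The lasso shrinks the nuisance coefficients and leaves part of their signal in the residual. The offset measures how much of that signal points along $\mu$. If $M>\lambda$, each copy takes a coefficient near $M-\lambda$, so together they put weight $B(M-\lambda)$ on $\mu$. Each unit of this weight saves at least $M$ in the nuisance part of the objective, and only about $s\lambda^2$ is available to be saved. Hence $BM(M-\lambda)\lesssim s\lambda^2$, which gives $\bar m$.

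Once $B\gg s$, the luckiest $s$ copies can carry all of this weight. Their scores are about $\sqrt{2\log(B/s)}$, and the bound on the offset falls by that amount.

### 2.2 The detection boundary

Let $\alpha\in[1/(B+1),1/2]$ be the level, which may depend on $n$. Put $z=\sqrt{2\log(1/\alpha)}$ and

$$
\rho_B=m_B+\max\{\lambda_B,\ m_B+z\}. \tag{3}
$$

**Theorem 2 (Detection boundary).** *Fix $\eta\in(0,1/2)$, and let $p\ge3$, $s$, $\lambda$ and $B$ be as in Assumption 1.*

*(a) For every sequence of models satisfying Assumption 1 with $|\beta|\ge(1+\eta)\rho_B$, we have $\mathbb P(p_j\le\alpha)\to1$.*

*(b) There is a sequence of such models with $|\beta|=(1-\eta)\rho_B$ for which $\mathbb P(p_j\le\alpha)\le\alpha+o(1)$.*

*Proof.* We prove (a) here and (b) in Appendix A.4. Let $h=\max\{\lambda_B,m_B+z\}$. By Theorem 1, with probability tending to one,

$$
|U_0|\ge h+\eta\rho_B/2>\lambda_B,
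$$

and every copy with $|D_b|\le z+\eta\lambda/4$ has $|U_b|<|U_0|$. These copies have $|\hat\theta_b|<|\hat\theta_0|$.

Let $N$ count the other copies. Given $\varepsilon$ with $\|\varepsilon\|\le\sqrt n+\lambda$, the mean of $N$ is $O(Be^{-(z+\eta\lambda/4)^2/2})=o(\alpha B)$. Since $\lfloor\alpha(B+1)\rfloor\ge\alpha B/2$, Markov's inequality gives $1+N\le\alpha(B+1)$ with probability tending to one. ∎

At a fixed level, (3) takes the following forms to first order.

| Number of copies | Detection boundary |
|---|---|
| $1\ll B\ll s$ | $2\lambda\sqrt{s/B}$ |
| $B\asymp s$ | $\lambda\big(1+\sqrt{1+4s/B}\big)$ |
| $s\ll B\le se^{\lambda^2/2}$ | $2\lambda-\sqrt{2\log(B/s)}$ |
| $se^{\lambda^2/2}\le B\le ne^{\lambda^2/2}$ | $\lambda$ |
| $B\ge ne^{\lambda^2/2}$ | $\sqrt{2\log(B/n)}$ |

Because $e^{\lambda^2/2}\ge p$, the boundary does not turn upward before $B=np$. For fixed $q$, the $p/q$ copies needed by BHq are well below this point.

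## 3 Towards distillation: breaking ties by correlation

The term $\lambda_B$ appears in (3) because a zero coefficient is ranked at random among the other zeros. The same fit offers a better rule, which is to order the zero coefficients by $|x_b^\top r|$. This amounts to ranking the $|U_b|$. The rule is symmetric in the $B+1$ columns, so the resulting $p$-value $\tilde p_j$ is still valid in finite samples.

We compare it with the distilled CRT of Liu, Katsevich, Janson and Ramdas [4]. Let $r_Z$ be the residual of the lasso of $y$ on $Z$ with penalty $\lambda$, and let $\bar\Phi$ be the standard normal tail function. The distilled $p$-value is

$$
p_j^{\rm d}=2\bar\Phi\big(\sqrt n\,|(x_0-\mu)^\top r_Z|/\|r_Z\|\big).
$$

**Theorem 3 (Copies distill).** *Suppose that Assumption 1 holds, that $\beta$ is bounded, and that either $B\ge se^{\lambda^2/2}$ or $\mu=0$. Then*

$$
\tilde p_j=2\bar\Phi(|D_0|)+o_P(1)=p_j^{\rm d}+o_P(1).
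$$

*In particular, at a fixed level, $\tilde p_j$ has the asymptotic power of the two-sided test based on one $N(\beta,1)$ observation.*

The conclusion holds even when $B\gg ne^{\lambda^2/2}$. Distillation and the one-shot fit were proposed as different computational shortcuts, but with enough copies they give the same test.

Distillation subtracts $\mu$ explicitly, and the debiased lasso [8, 18] makes a similar correction. The regression (1) is never given $\mu$ and recovers the correction from the copies. A related offset appears in the $\ell$-test of Sengupta and Janson [9], who show that a test based on a lasso coefficient behaves like a one-sided test whose side is chosen by the data. Theorem 2 measures the cost of choosing the wrong side and shows how the copies reduce it.

## 4 A problem with high multiplicity

Let $p=n$ and $\lambda=2\sqrt{2\log p}$. Choose $R\le n^{1/3}$ and $\kappa\to\infty$ with $\kappa=o(R)$. Draw the rows of $\sqrt n\,X$ independently from $N(0,\Sigma)$, where $\Sigma^{-1}$ has unit diagonal, entries $(3\kappa-1)/(R-1)$ between distinct members of $\{1,\dots,R\}$, and zeros elsewhere. Set

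$$
y=\kappa\lambda(X_1+\dots+X_R)+\varepsilon .
$$

All pairwise correlations are $O(1/R)$, and each signal exceeds the Bonferroni threshold by a diverging factor.

**Theorem 4 (All or nothing).** *In this model, let $1\le B\le n^A$.*

*(a) With probability tending to one, the original lasso CRT gives all $R$ nonnulls the $p$-value 1.*

*(b) If $B=o(R/\kappa)$, the same is true of the one-shot CRT.*

*(c) If $B\ge5R/\kappa$, the one-shot CRT gives a fraction $1-o_P(1)$ of the nonnulls the smallest possible $p$-value, $1/(B+1)$.*

Thus the sequential CRT of [1] with $B=9$ makes no true discovery here, whatever ordering it uses. Neither does BHq applied to the original lasso CRT. With $B=\lceil p/q\rceil$ one-shot copies, BHq finds nearly every signal. So does the Bonferroni procedure, whose error guarantee holds in finite samples under any dependence.

In this model $s=R\kappa$, so the condition on $\kappa$ reads $\kappa=o(\sqrt s)$. The original CRT can therefore miss signals of any order below $\lambda\sqrt s$. The example uses the familiar weakness of the lasso under correlation and signal cancellation [10, 11]. Precision matrices of this form also cause difficulty for knockoffs [12].

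## 5 Discussion

**Why a small $B$ can look best.** Theorem 2 concerns the worst case, and an offset with the same sign as $\beta$ raises power. The experiments on $B$ in [1] have positive coefficients and positive correlations, which should favor that sign. They also order the variables by a maximum over $B+1$ statistics, which becomes less informative as $B$ grows. Our results are therefore compatible with those experiments.

**Computation.** The best window requires very many columns, and distillation is cheaper when $\mu$ is available. Most of the gain comes much earlier: at a fixed level, $B=s$ is already within a factor $1+\sqrt5$ of the best boundary.

**Scope.** The power results are asymptotic, and we report no simulations. They assume Gaussian conditional laws, a linear response, and a deterministic penalty at or above the universal threshold. We do not know whether the same picture holds for cross-validated penalties, discrete covariates or boosted trees.

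## A Proofs

### A.1 Notation

"W.h.p." means with probability tending to one. The constants $c,C>0$ depend only on $A$, $L$ and, where it appears, $\eta$. Note that $c\le\tau\le1$.

Gaussian tail bounds and union bounds give, w.h.p.,

$$
\|Z^\top\varepsilon\|_\infty\le\lambda,\qquad |\mu^\top\varepsilon|\le\lambda,\qquad \big|\|\varepsilon\|-\sqrt n\big|\le\lambda,
$$

$$
\max_b|\xi_b^\top\varepsilon|\le C\lambda,\qquad \max_b\big|\|\xi_b\|^2-1\big|\le C\lambda/\sqrt n .
$$

Given such an $\varepsilon$, the $\xi_b^\top\varepsilon$ are i.i.d. centered Gaussians with variance $1+O(\lambda/\sqrt n)$. Their tail probabilities at levels $O(\lambda)$ are thus within constant factors of standard normal ones.

We use two standard facts. First, an $n\times N$ matrix with i.i.d. $N(0,1/n)$ entries has operator norm above $1+\sqrt{N/n}+u$ with probability at most $e^{-nu^2/2}$ [19]. Second, a lasso residual is the Euclidean projection of the response onto the dual polytope [17]. For (1), this polytope is

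$$
\mathcal K=\{v:\ \|Z^\top v\|_\infty\le\lambda,\ \ |x_b^\top v|\le\lambda\text{ for all }b\}.
$$

Let $\mathcal K_b$ be the same set without the constraint for $x_b$. Put

$$
\Xi=[\xi_0,\dots,\xi_B],\qquad \delta_b=\hat\theta_b-\beta\mathbf 1\{b=0\},\qquad a=\sum_b\delta_b,
$$

so that

$$
r=\varepsilon+Z(\gamma-\hat\gamma)-a\mu-\Xi\delta. \tag{4}
$$

Let $r_b(t)$ be the projection of $y-(t+\beta\mathbf 1\{b=0\})x_b$ onto $\mathcal K_b$. This is the residual when $\delta_b$ is frozen at $t$. Hence $r_b(\delta_b)=r$, and $r_b$ is $\|x_b\|$-Lipschitz.

Finally, set $k=Be^{-\lambda^2/2}$ and $\vartheta=(\log\lambda)/\lambda^2$. We distinguish two cases and define a tolerance $\omega$ in each, with $C_0$ a large constant.

- *Unsaturated:* $k\le n/\lambda^8$. Let $\omega=C_0\lambda\sqrt{(s+k)/n}$. Here $\tau=1$ and $\omega\lambda\to0$.
- *Saturated:* $k>n/\lambda^8$. Let $\omega=C_0\sqrt\vartheta$.

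In both cases $\omega\to0$ and $\omega\sqrt n\ge\lambda$.

### A.2 Two lemmas

**Lemma 1.** *W.h.p., $r$ and all the $r_b(0)$ lie within distance $\omega\sqrt n$ of $\tau\varepsilon$. In the saturated case, we also have $|\mu^\top r|\le C\lambda\vartheta$ w.h.p.*

*Proof.* **Step 1: a point of $\mathcal K$ near $\tau\varepsilon$.** Let $\varepsilon'$ be the projection of $\varepsilon$ onto $\mu^\perp$. W.h.p., $\|\varepsilon-\varepsilon'\|\le\lambda$ and $\|Z^\top\varepsilon'\|_\infty\le\lambda$.

For a level $\ell\in[\lambda,C\lambda]$, let $d_b=\operatorname{soft}(\xi_b^\top\varepsilon',\ell)$. The conditional mean of $\|d\|^2$ is at most $CBe^{-\ell^2/2}$, so $\|d\|^2\le\lambda^2Be^{-\ell^2/2}$ w.h.p.

Let $\xi_b^\perp$ be the part of $\xi_b$ orthogonal to $\varepsilon'$, and set $w=-\sum_bd_b\xi_b^\perp$. Given $\varepsilon'$ and $d$, the $\xi_b^\perp$ are independent centered Gaussian vectors, and

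$$
\xi_b^\top w=-d_b\|\xi_b^\perp\|^2-\sum_{b'\ne b}d_{b'}(\xi_b^\perp)^\top\xi_{b'}^\perp .
$$

A union bound shows that, w.h.p., $\|w\|\le2\|d\|$ and

$$
|\mu^\top w|+\|Z^\top w\|_\infty+\max_b|\xi_b^\top w+d_b|\le C\lambda\|d\|/\sqrt n .
$$

Since $|\xi_b^\top\varepsilon'-d_b|\le\ell$ and $\mu^\top\varepsilon'=0$, the vector

$$
r^\circ=\frac{\lambda\,(\varepsilon'+w)}{\ell+C\lambda\|d\|/\sqrt n}
$$

belongs to $\mathcal K$.

In the unsaturated case, take $\ell=\lambda$. Then $\|r^\circ-\varepsilon\|\le C\lambda\sqrt{k+1}$. In the saturated case, take $\ell=\lambda_B+8(\log\lambda)/\lambda$. Then $Be^{-\ell^2/2}\le n/\lambda^8$, and hence $\|r^\circ-\tau\varepsilon\|\le C\vartheta\sqrt n$.

**Step 2: comparison.** Let $\tilde r$ be $r$ or any $r_b(0)$. It is the projection of a vector $\varepsilon+f$ onto a convex set containing $r^\circ$, where $f$ is $Z\gamma$ or $Z\gamma+\beta x_0$. In each case $|f^\top v|\le s\lambda^2$ for all $v$ in that set. The projection inequality $(\varepsilon+f-\tilde r)^\top(r^\circ-\tilde r)\le0$ therefore gives

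$$
\|\tilde r-\varepsilon\|^2+\|\tilde r-r^\circ\|^2\le\|r^\circ-\varepsilon\|^2+4s\lambda^2. \tag{5}
$$

This proves the lemma in the unsaturated case.

**Step 3: saturation.** We use a form of the inradius bound for Gaussian polytopes [15]; see [16] for the related study of $\ell_1$ interpolation. Define $\ell_0$ by $Be^{-\ell_0^2/2}=n\lambda^6$. Since $k>n/\lambda^8$, we have $\ell_0=\lambda_B(1-O(\vartheta))$.

For a fixed unit vector $v$, the probability that fewer than two indices satisfy $\sqrt n\,\xi_b^\top v\ge\ell_0$ is at most

$$
(B+1)\big(1-\bar\Phi(\ell_0)\big)^B\le(B+1)e^{-cn\lambda^5}.
$$

Take a union bound over a $1/n$-net of the sphere with at most $(3n)^n$ points. W.h.p., every unit vector then has two such indices at level $\ell_0-2/\sqrt n$. Apply this to $\pm\tilde r$, with the sign that makes the inner product with $\mu$ nonnegative. At least one of the two indices is a constraint on $\tilde r$, so

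$$
|\mu^\top\tilde r|+\lambda_B(1-C\vartheta)\|\tilde r\|/\sqrt n\le\lambda. \tag{6}
$$

Thus $\|\tilde r\|\le(\tau+C\vartheta)\sqrt n$ and $\|\tilde r-\varepsilon\|\ge(1-\tau-C\vartheta)_+\sqrt n$. The right side of (5) is at most $n(1-\tau+C\vartheta)^2$. It follows that $\|\tilde r-r^\circ\|^2\le C\vartheta n$, which gives the first claim.

The same bound on (5) gives $\|r\|\ge\|\varepsilon\|-\|r-\varepsilon\|\ge(\tau-C\vartheta)\sqrt n$. Substituting this into (6) and using $\tau\lambda_B=\lambda$ proves the second claim. ∎

The next lemma absorbs one Gaussian column into the noise. Leave-one-out arguments of this kind appear in [5, 7, 8].

**Lemma 2.** *W.h.p., for all $b$,*

$$
\big|\xi_b^\top r-\tau(\xi_b^\top\varepsilon-\delta_b)\big|\le C\omega(\lambda+|\delta_b|).
$$

*Proof.* Fix $b$ and $t$, and put $e=\varepsilon-t\xi_b$. The vector $V=r_b(t)-\tau e$ is a function of $e$ and $(\xi_{b'})_{b'\ne b}$. Given these variables,

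$$
\xi_b\sim N\Big(-\frac{te}{n+t^2},\ \frac{I_n}{n+t^2}\Big).
$$

With probability at least $1-2e^{-u^2/2}$, therefore,

$$
|\xi_b^\top V|\le\|V\|\Big(\frac{|t|\,\|e\|}{n}+\frac u{\sqrt n}\Big). \tag{7}
$$

Let $T=C_1\omega\sqrt n$, with $C_1$ chosen below. For $|t|\le T$, Lemma 1 and the Lipschitz property give $\|V\|\le C\omega\sqrt n$, and we have $\|e\|\le2\sqrt n$. Since $\xi_b^\top e=\xi_b^\top\varepsilon-t\|\xi_b\|^2$, inequality (7) yields

$$
\big|\xi_b^\top r_b(t)-\tau(\xi_b^\top\varepsilon-t)\big|\le C\omega(u+|t|). \tag{8}
$$

Take $u=C\lambda$ and a union bound over all $b$ and all multiples of $1/n$ in $[-T,T]$. By Lipschitz continuity, (8) then holds w.h.p. for all $b$ and all $|t|\le T$.

It remains to show that $|\delta_b|\le T$. Let $g_b(t)=x_b^\top r_b(t)$. Projections are firmly nonexpansive, so $g_b$ is nonincreasing and

$$
-t\,\big(g_b(t)-g_b(0)\big)\ge\|r_b(t)-r_b(0)\|^2\ge\frac{\big(\xi_b^\top(r_b(t)-r_b(0))\big)^2}{\|\xi_b\|^2}.
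$$

At $t=\pm T$, the right side is at least $\tau^2T^2/2$ for large $n$, by (8). Lemma 1 gives $|g_b(0)|\le C\omega\sqrt n$, with a constant that does not depend on $C_1$. For $C_1$ large enough, we obtain $g_b(T)<-\lambda$ and $g_b(-T)>\lambda$. Since $|g_b(\delta_b)|=|x_b^\top r|\le\lambda$, this forces $|\delta_b|<T$. ∎

### A.3 Proof of Theorem 1

Write $\Lambda=\lambda+|M|$. Lemma 2 says that $|U_b-M-D_b|\le C\omega(\lambda+|\delta_b|)$. Together with $|U_b-\hat\theta_b|\le\lambda_B$, it gives, w.h.p.,

$$
\max_b|\delta_b|\le C\Lambda,\qquad\max_b|U_b-M-D_b|\le C\omega\Lambda. \tag{9}
$$

This is the first claim. To bound $M$, we pass to subsequences along which one of the following three cases holds.

**Case 1: saturated.** Lemma 1 gives $|M|\le C\lambda\vartheta\to0$.

**Case 2: unsaturated, with $B/s\ge n^{c}$ for some $c>0$.** We show that $|M|\le\lambda-\zeta+o_P(1)$. This is enough, because $\lambda-\zeta\le m_B$, and $\zeta=\lambda$ when $B\ge se^{\lambda^2/2}$.

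Fix $\eta>0$ and let $N=\lceil\lambda^4(s+k)\rceil$. We have $Be^{-\zeta^2/2}=s\vee k$ and $\zeta\asymp\lambda$. The number of copies with $D_b\ge\zeta-\eta$ is thus conditionally binomial with mean at least $c(s+k)e^{\eta\zeta}/\lambda\gg N$. W.h.p. there are at least $N$ such copies, and likewise at least $N$ with $D_b\le-(\zeta-\eta)$. Since $N\log B=o(n)$, a union bound also shows that w.h.p. every submatrix of $\Xi$ with $N$ columns has norm at most 2.

Suppose that $M>\lambda-\zeta+3\eta$. By (9) and $\omega\lambda\to0$, each copy with $D_b\ge\zeta-\eta$ has $U_b\ge\lambda+\eta$, and so $\delta_b\ge\eta$. Lemma 2 then gives $\xi_b^\top(r-\varepsilon)\le-\eta/2$. Summing squares over $N$ of these copies and using Lemma 1,

$$
N\eta^2/4\le4\|r-\varepsilon\|^2\le C\lambda^2(s+k).
$$

This is false for large $n$. The argument for negative $M$ is symmetric.

**Case 3: $\log_+(B/s)=o(\log n)$.** Here $B\le n^{1-1/(2A)}$ for large $n$. So we are in the unsaturated case, $\|\Xi\|\le1+o_P(1)$, and $m_B=(1+o(1))\bar m$.

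Let $W=r-\varepsilon$. By (4),

$$
(W+\Xi\delta)^\top W=\gamma^\top Z^\top(r-\varepsilon)-\hat\gamma^\top Z^\top(r-\varepsilon)-a(M-\mu^\top\varepsilon). \tag{10}
$$

We bound each term.

- We have $\gamma^\top Z^\top r\le s\lambda^2$ and $\gamma^\top Z^\top\varepsilon=O_P(s\lambda)$.
- We have $\hat\gamma^\top Z^\top r=\lambda\|\hat\gamma\|_1\ge\hat\gamma^\top Z^\top\varepsilon$ w.h.p.
- By Lemma 2 and (9), each entry of $\Xi^\top W+\delta$ is $O(\omega\Lambda)$. The left side of (10) is therefore at least
$$
\|\Xi^\top W\|^2/\|\Xi\|^2+\delta^\top\Xi^\top W\ge-o_P(B\Lambda^2).
$$
- By (9), $\sum_{b\ge1}|D_b|=O_P(B)$ and $B\to\infty$, we have $a=B\{\operatorname{soft}(M,\lambda)+o_P(\Lambda)\}$. Also $\mu^\top\varepsilon=O_P(1)$.

Combining these bounds,

$$
|M|(|M|-\lambda)_+\le(1+o_P(1))\,s\lambda^2/B+o_P(\Lambda^2).
$$

Now $s\lambda^2/B=\bar m(\bar m-\lambda)$. If $|M|\ge(1+\eta)\bar m$, the left side exceeds this quantity by

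$$
(|M|-\bar m)(|M|+\bar m-\lambda)\ge\frac{\eta}{1+\eta}M^2,
$$

while the error terms are $o_P(M^2)$. Hence $|M|\le(1+o_P(1))\bar m$. ∎

### A.4 Proof of Theorem 2(b)

Write $\rho=\rho_B$, and set

$$
m=(m_B-\eta\rho/4)_+,\qquad\beta=-(1-\eta)\rho,\qquad\nu=\lambda/(2\bar m)\le1/2 .
$$

Choose orthogonal vectors $v_+,v_-$ with $\|v_+\|=\nu$ and $\|v_-\|^2=1-\nu^2$. Let

$$
Z_1=v_++v_-,\qquad Z_2=v_+-v_-,\qquad\mu=\frac m\lambda v_+,\qquad\gamma_1=\gamma_2=\frac{s\lambda-|\beta|}2 .
$$

Any further columns and coefficients are zero. Since $s,B\to\infty$, we have $\bar m^2=o(s\lambda^2)$ and $|\beta|\le C\bar m=o(s\lambda)$. Assumption 1 therefore holds.

**Step 1: $M=m$ w.h.p.** This is trivial when $m=0$, so suppose that $m>0$. Then $\zeta<\lambda$ for large $n$, because $\zeta=\lambda$ would give $m_B=o(1)$. Consequently $k<s$, $\tau=1$ and $Be^{-\zeta^2/2}=B\wedge s$.

The constraints $|Z_i^\top r|\le\lambda$ give $|M|\le m$. They give $M=m$ if $\hat\gamma_1$ and $\hat\gamma_2$ are both positive, which we now prove.

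By (9), w.h.p. every copy has $|U_b|\le m_B-\eta\rho/8+|D_b|$. Hence

$$
\sum_{b\ge1}|\delta_b|\le B(\bar m-\lambda-\eta\rho/16)_++\sum_{b\ge1}(|D_b|-\zeta-\eta\lambda/16)_+ .
$$

Since $\rho\ge\bar m-\lambda$, the first term is at most

$$
(1-\eta/16)B(\bar m-\lambda)=(1-\eta/16)s\lambda^2/\bar m .
$$

The second term is $o_P(B\wedge s)$ by Markov's inequality, and $\bar m(B\wedge s)\le2s\lambda$. Also $|\delta_0|\le C\bar m$ by (9). Altogether,

$$
\bar m\|\delta\|_1\le(1-\eta/16+o_P(1))\,s\lambda^2. \tag{11}
$$

Put $g_\pm=\hat\gamma_1\pm\hat\gamma_2$. Equation (4) becomes

$$
r=\varepsilon+(s\lambda-|\beta|-g_+-am/\lambda)\,v_+-g_-v_--\Xi\delta .
$$

We have $|v_\pm^\top r|\le\lambda$. W.h.p., we also have $|v_\pm^\top\varepsilon|\le\lambda\|v_\pm\|$ and $|v_\pm^\top\Xi\delta|\le C\lambda\|v_\pm\|\|\delta\|_1/\sqrt n$. Taking inner products with $v_-$ and $v_+$ and using (11),

$$
|g_-|\le C\lambda\big(1+\|\delta\|_1/\sqrt n\big)=o(s\lambda),
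$$

$$
\big|s\lambda-|\beta|-g_+-am/\lambda\big|\le\frac{4\bar m^2}\lambda+C\bar m\Big(1+\frac{\|\delta\|_1}{\sqrt n}\Big)=o(s\lambda).
$$

Since $am\le\bar m\|\delta\|_1$, inequality (11) now gives $g_+\ge(\eta/16-o_P(1))s\lambda>|g_-|$. So both coefficients are positive w.h.p.

**Step 2: the real column ranks low.** Let $h=\rho-m_B=\max\{\lambda_B,m_B+z\}$. Since $|\beta|\ge\rho/2\ge m$, Theorem 1 gives

$$
|U_0|=|\beta|-m+o_P(\rho)\le h-3\eta\rho/4+o_P(\rho).
$$

Whenever $\hat\theta_0=0$, random tie-breaking gives $p_j\le\alpha$ with conditional probability at most $\alpha$. If $h=\lambda_B$, then $\hat\theta_0=0$ w.h.p., and we are done.

If $h=m_B+z$, every copy with $D_b\ge z-\eta\lambda/4$ has

$$
U_b\ge h-\eta\rho/2-o_P(\rho)>|U_0|.
$$

When $z\le\eta\lambda/8$, a fraction $1-o_P(1)$ of the copies qualify. Otherwise each copy qualifies with probability at least $c\alpha e^{c\lambda^2}/\lambda$, independently given $\varepsilon$. In both cases at least $\alpha(B+1)$ copies qualify w.h.p. On that event, either $\hat\theta_0=0$ or $p_j>\alpha$. ∎

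### A.5 Proof of Theorem 3

Under either hypothesis, $M=o_P(1)$. For a fixed $b$, Theorem 1 gives $U_b=o_P(\lambda)$. Hence $\hat\theta_b=0$ w.h.p., and $r=r_b(t)$ at the nonrandom point $t=-\beta\mathbf 1\{b=0\}$. Applying (8) at this point with $u=\omega^{-1/2}$ gives $U_b=D_b+o_P(1)$.

The copies are exchangeable, so for every $\eta>0$ the fraction of them with $|U_b-D_b|>\eta$ tends to zero in probability. The Glivenko–Cantelli theorem then gives $\tilde p_j=2\bar\Phi(|D_0|)+o_P(1)$.

For the distilled test, let $e=\varepsilon+\beta\xi_0$. The vector $r_Z$ is the projection of $Z\gamma+\beta\mu+e$ onto $\{v:\|Z^\top v\|_\infty\le\lambda\}$, a set that contains $\varepsilon$ w.h.p. The argument for (5), with $r^\circ=\varepsilon$, places the projection of $Z\gamma+\varepsilon$ within $2\lambda\sqrt s$ of $\varepsilon$. Since $\beta$ is bounded, $\|r_Z-e\|=o_P(\sqrt n)$.

The vector $V=r_Z-e$ is a function of $e$, so (7) applies to it with $t=-\beta$. We obtain

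$$
\xi_0^\top r_Z=\xi_0^\top e+o_P(1)=D_0+o_P(1),\qquad \|r_Z\|/\sqrt n=1+o_P(1).
$$

This gives the claim for $p_j^{\rm d}$. ∎

### A.6 Proof of Theorem 4

Let $\varpi=(3\kappa-1)/(R-1)$. On the first $R$ coordinates,

$$
\Sigma=\frac1{1-\varpi}\Big(I-\frac{\varpi}{3\kappa}\mathbf 1\mathbf 1^\top\Big),\qquad\Sigma\mathbf 1=\frac1{3\kappa}\mathbf 1 .
$$

The diagonal entries are $1+O(\kappa/R)$, and the other entries are $O(1/R)$. In the population, the sum $X_+=X_1+\dots+X_R$ has variance $R/(3\kappa)$ and covariance $1/(3\kappa)$ with each nonnull.

A copy of a nonnull $X_j$ has covariance $\Sigma_{ij}$ with $X_i$ for $i\ne j$. Its covariance with $X_j$, and with any other copy, is $\Sigma_{jj}-1=O(\kappa/R)$. Its covariance with $X_+$ is therefore $1/(3\kappa)-1$.

By Bernstein's inequality and a union bound, w.h.p. all inner products among the scaled columns and their copies are within $C\lambda/\sqrt n$ of the corresponding covariances. Those with $X_+$ are within $C\lambda\sqrt{R/(\kappa n)}$. Also, $\|X^\top\varepsilon\|_\infty\le(1/2+o(1))\lambda$ w.h.p. Since $R\kappa\le n^{2/3}$, we obtain

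$$
\|X^\top y\|_\infty\le(5/6+o(1))\lambda,\qquad x_b^\top y=-\kappa\lambda+O(\lambda), \tag{12}
$$

simultaneously for every copy $x_b$ of every nonnull.

**(a)** By (12), the lasso on $X$ has zero as its only solution, and so does the lasso on any $X_{-j}$. Now replace a nonnull column with a copy. If the copy had coefficient zero, the residual would be $y$, which violates $|x_b^\top y|\le\lambda$. Thus every copy has a nonzero coefficient and the real column does not.

**(b)** Fix a nonnull $j$, and let $G$ be the Gram matrix of $x_0,\dots,x_B$. The absolute row sums of $G-I$ are at most $C(B+1)(\kappa/R+\lambda/\sqrt n)=o(1)$. The lasso restricted to these columns satisfies

$$
\theta_b=\operatorname{soft}\big(x_b^\top y-((G-I)\theta)_b,\ \lambda\big).
$$

By (12), $\theta_0=o(\kappa\lambda)$ and $\theta_b=-(1+o(1))\kappa\lambda$ for $b\ge1$. For $i\ne j$,

$$
\Big|X_i^\top\sum_b\theta_bx_b\Big|\le C(B+1)\kappa\lambda\Big(\frac1R+\frac\lambda{\sqrt n}\Big)=o(\lambda).
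$$

The remaining KKT conditions therefore hold strictly, so the restricted solution is the unique solution of (1). The real column ranks last. All these bounds are uniform in $j$.

**(c)** Condition on $X_{-j}$. W.h.p., Assumption 1 holds with $L=2$ and $s=R\kappa$, after enlarging $A$ if necessary. Since $B\ge5R/\kappa$,

$$
m_B\le\lambda+\lambda\sqrt{s/B}\le\lambda+\kappa\lambda/\sqrt5 .
$$

At level $\alpha=1/(B+1)$, it follows that $\rho_B\le(2/\sqrt5+o(1))\kappa\lambda$. Since $2/\sqrt5<1$, Theorem 2(a) gives $\mathbb P(p_j=1/(B+1))\to1$. The nonnulls are exchangeable, so Markov's inequality completes the proof. ∎
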